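# A SHORT PROOF OF IDENTIFIABILITY FOR MIXTURES OF INDEPENDENT DISTRIBUTION LAWS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study joint distributions of categorical random variables that are mixtures of independent distribution laws. Kovtun, Akushevich and Yashin proved that, under stability conditions, such a distribution determines the supporting subspace and the low-order moments of a mixing measure of least rank. For infinitely many variables it determines the measure itself. We derive all of these statements from one substitution rule for linear forms, without the theory of the moment matrix. The argument also removes some of the hypotheses, and an example shows that the numerical bounds are sharp.

**Keywords and phrases**

Latent structure analysis; mixing measure; identifiability; linear forms; moments

## 1. Introduction

In linear latent structure (LLS) analysis [5], each individual answers a list of categorical questions independently, with probabilities that vary between individuals. The vectors of these probabilities are assumed to lie in a subspace of small dimension. Their distribution over the population is the *mixing measure*, and one wants to learn it from the joint distribution of the answers.

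Identifiability of finite mixtures has a large literature (see, for example, [1, 8]). For LLS models, where the mixing measure may have infinite support, the basic results are due to Kovtun, Akushevich and Yashin [6]. The present article gives a simpler proof of their main theorem, on identifiability of the supporting subspace ([6], Thm. 4.12), together with the other four theorems that they list as main results. Under stability conditions, these theorems show that:

- mixing measures of least rank have the same supporting subspace;
- there is no stable mixing measure of moderately larger rank;
- mixing measures of least rank have the same low-order moments;
- for infinitely many variables, the mixing measure of least rank is unique.

The proofs in [6] fill in the unknown entries of a low-rank matrix of moments. This method goes back at least to Anderson and Rubin ([2], Thm. 5.1). It also appears in [5, 11] and, for tensors, in [7].

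We work with functions on the supporting subspace. The integral of a product of coordinates is known if no question occurs in it twice. Stability allows a repeated coordinate to be replaced by a linear combination of fresh ones. Consequently, two mixing measures with the same mixture and *a common stable subspace* have the same low-order moments. Each theorem then follows from a choice of that subspace.

The ingredients have precedents. In coding theory, products of distinct coordinates are known to span the homogeneous polynomials on a linear code, in degrees up to its minimum distance [9]. Our substitution step is a version of this fact for blocks of coordinates. Imitating one variable by a combination of others is used for finite mixtures in [4]. Theorem 4.2 is an analogue of results of Tumura and Sato [10] on factor models with too many factors (see also [3]). None of these results is used below. We need only elementary linear algebra and, in Theorem 5.2, the Stone–Weierstrass theorem.

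Section 2 gives the definitions and the statement. Section 3 proves the substitution rule. Section 4 applies it to the supporting subspace, and Section 5 to the mixing measure. Examples are collected in Section 6, and Section 7 compares the proof with the earlier one.

## 2. The problem

Let $\{X_j\}_j$ be a finite or countable family of random variables, where $X_j$ has values in $\{1,\dots,L_j\}$. The *$\beta$-space* is the space of real arrays $\beta=(\beta_{jl})$, $1\le l\le L_j$, with the product topology. Its subset

$$Q=\Big\{\beta \;\Big|\; \beta_{jl}\ge 0 \text{ for all } j,l,\quad \sum_l\beta_{jl}=1\text{ for all }j\Big\}$$

is compact and metrizable. For $\beta\in Q$, let $\mathrm P_\beta$ be the law under which the variables are independent and $\mathrm P_\beta(X_j=l)=\beta_{jl}$. A *mixing measure* is a Borel probability measure $\mu$ on $Q$. It *produces* the distribution $\mathrm P_\mu=\int \mathrm P_\beta\,\mu(d\beta)$.

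**Definition 2.1**

The *supporting subspace* $\mathcal L(\mu)$ is the linear span of $\operatorname{supp}\mu$, and $\operatorname{rank}(\mu)=\dim\mathcal L(\mu)$. The rank of a distribution is the least rank of a measure producing it. A measure attaining this minimum is *essential*.

As in [6], all ranks are finite and all subspaces under consideration are finite-dimensional. The only exception is Remark 5.3.

A *form* is a finite linear combination of the coordinates $\beta_{jl}$. A *monomial* is a finite, possibly empty, product of coordinates. The *moments of order $p$* are the integrals of the monomials of degree $p$. A form or monomial *touches* the variable $j$ if it contains some $\beta_{jl}$, and otherwise it *avoids* $j$. Since the coordinates separate points, every linear functional on a finite-dimensional subspace is the restriction of a form.

Call a monomial *visible* if its factors touch pairwise distinct variables (in [6], it has "height 0"). For such a monomial,

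$$\int\beta_{j_1l_1}\cdots\beta_{j_pl_p}\,d\mu=\mathrm P_\mu(X_{j_1}=l_1,\dots,X_{j_p}=l_p).$$

Linear combinations of visible monomials are also called visible. Thus, if $\mathrm P_\mu=\mathrm P_\nu$, then

$$\int q\,d\mu=\int q\,d\nu\qquad\text{for every visible polynomial } q. \tag{2.1}$$

**Definition 2.2**

A subspace $W$ is *$k$-stable* if deleting the coordinates of at most $k$ variables never lowers its dimension. A measure $\mu$ is $k$-stable if $\mathcal L(\mu)$ is. *Stable* means 1-stable, and *$\infty$-stable* means $k$-stable for all $k$.

A deletion preserves the dimension exactly when the remaining coordinates span the dual of $W$. Hence $k$-stability is equivalent to the following property.

> **(S)** Given any set of at most $k$ variables, every form coincides on $W$ with a form avoiding them.

**Definition 2.3**

A distribution $\mathrm P=\mathrm P_\mu$ of rank $K$ is *stable* if, for every $j$, there are coordinates $r_1,\dots,r_K$ and monomials $c_1,\dots,c_K$, all avoiding $j$, such that every product $r_ac_b$ is visible and the matrix $\big(\int r_ac_b\,d\mu\big)_{a,b}$ is nonsingular.

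By (2.1), this matrix depends only on $\mathrm P$. The last two definitions are Definition 4.14 and the 1-stable case of Definition 4.10 in [6], with moment indices replaced by the monomials they encode.

**Theorem 2.4 (Kovtun, Akushevich and Yashin)**

*Let $\mathrm P$ be a stable distribution.*

(i) *All essential measures producing $\mathrm P$ have the same supporting subspace, denoted $\mathcal L(\mathrm P)$.*

(ii) *If $\mathcal L(\mathrm P)$ is $k$-stable, then every stable measure of rank at most $k$ producing $\mathrm P$ has supporting subspace $\mathcal L(\mathrm P)$.*

(iii) *If $\mathcal L(\mathrm P)$ is $k$-stable, then all essential measures producing $\mathrm P$ have the same moments of order at most $k+1$.*

(iv) *If $\mathcal L(\mathrm P)$ is $\infty$-stable, then exactly one essential measure produces $\mathrm P$, and no other stable measure of finite rank does.*

Parts (i), (ii) and (iii) are Theorems 4.12, 4.18 and 5.3 of [6]. Part (iv) comprises Theorems 4.20 and 5.4 and Corollary 5.5 there.

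## 3. Substitution

The whole proof rests on the following statement.

**Proposition 3.1**

*Let $\mathrm P_\mu=\mathrm P_\nu$, and let $W$ be a $k$-stable subspace containing $\mathcal L(\mu)$ and $\mathcal L(\nu)$. Then $\mu$ and $\nu$ have the same moments of order at most $k+1$. If $k\ge1$, then $\mathcal L(\mu)=\mathcal L(\nu)$.*

**Proof**—Let $m$ be a visible monomial of degree $p\le k$, and let $x$ be a coordinate. By (S), we may replace $x$ on $W$ by a form avoiding the $p$ variables touched by $m$. This turns $mx$ into a linear combination of visible monomials of degree $p+1$. By induction, starting from $m=1$, every monomial of degree at most $k+1$ coincides on $W$ with a visible polynomial. Now (2.1) gives the first claim.

If $k\ge1$, it follows that $\int f^2d\mu=\int f^2d\nu$ for every form $f$. Since $f$ is continuous and linear, $\int f^2d\mu=0$ exactly when $f$ vanishes on $\mathcal L(\mu)$, and likewise for $\nu$. So the same forms vanish on these two subspaces of $W$, and the subspaces are equal. ∎

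## 4. Identifiability of the supporting subspace

For part (i), the common subspace is the sum of the two supporting subspaces.

**Theorem 4.1**

*If essential measures $\mu$ and $\nu$ produce the same stable distribution, then $\mathcal L(\mu)=\mathcal L(\nu)$.*

**Proof**—By Proposition 3.1, it suffices to show that $W=\mathcal L(\mu)+\mathcal L(\nu)$ is stable. That is, each coordinate $x=\beta_{jl}$ must coincide on $W$ with a form avoiding $j$.

Take $r_a$ and $c_b$ for this $j$ from Definition 2.3. By nonsingularity, exactly one linear combination $r$ of $r_1,\dots,r_K$ satisfies

$$\int (x-r)\,c_b\,d\mu=0,\qquad b=1,\dots,K. \tag{4.1}$$

Nonsingularity also makes $r_1,\dots,r_K$ linearly independent on the $K$-dimensional space $\mathcal L(\mu)$. So some combination of them equals $x$ on $\mathcal L(\mu)$. This combination satisfies (4.1), and is therefore $r$.

The integrands in (4.1) are visible, so the same argument for $\nu$ gives the same $r$. Hence $x=r$ on $W$. ∎

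For part (ii), the common subspace is $\mathcal L(\nu)$. We prove a stronger statement, in which the distribution need not be stable and $\mu$ need not be assumed essential.

**Theorem 4.2**

*Let $\mathrm P_\mu=\mathrm P_\nu$, where $\mu$ is $k$-stable and $\operatorname{rank}(\nu)\le k$. Then $\mathcal L(\mu)\subseteq\mathcal L(\nu)$. If $\nu$ is stable, then $\mathcal L(\mu)=\mathcal L(\nu)$.*

**Proof**—Suppose that a form $f$ touches at most $k$ variables and vanishes on $\operatorname{supp}\nu$. By (S), $f$ coincides on $\mathcal L(\mu)$ with a form $g$ avoiding those variables. The product $fg$ is visible, so

$$\int f^2\,d\mu=\int fg\,d\mu=\int fg\,d\nu=0. \tag{4.2}$$

Thus $f$ vanishes on $\operatorname{supp}\mu$ too.

It remains to describe $\mathcal L(\nu)$ by such forms. Put $R=\operatorname{rank}(\nu)$. On $\operatorname{supp}\nu$ the coordinates span an $R$-dimensional space of functions, which contains $1=\sum_l\beta_{1l}$. Choose coordinates $z_1,\dots,z_{R-1}$ that complete $1$ to a basis. Expanding every coordinate in this basis gives vectors $\lambda^0,\dots,\lambda^{R-1}$ such that

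$$\beta=\lambda^0+z_1(\beta)\lambda^1+\dots+z_{R-1}(\beta)\lambda^{R-1} \tag{4.3}$$

on $\operatorname{supp}\nu$. The span of these $R$ vectors contains $\mathcal L(\nu)$, and so equals it.

In component $(j,l)$ of (4.3), write the constant $\lambda^0_{jl}$ as $\lambda^0_{jl}\sum_{l'}\beta_{jl'}$. On $Q$, that component then states the vanishing of a form touching at most $R\le k$ variables. By (4.2), identity (4.3) holds on $\operatorname{supp}\mu$ as well. Hence $\mathcal L(\mu)\subseteq\mathcal L(\nu)$.

If $\nu$ is stable, apply Proposition 3.1 to the 1-stable subspace $W=\mathcal L(\nu)$. ∎

Taking for $\mu$ an essential measure producing $\mathrm P$ gives part (ii).

## 5. Identifiability of the mixing measure

For part (iii), the common subspace is $\mathcal L(\mathrm P)$.

**Theorem 5.1 (low-order moments)**

*If $\mathrm P$ is stable and $\mathcal L(\mathrm P)$ is $k$-stable, then all essential measures producing $\mathrm P$ have the same moments of order at most $k+1$.*

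**Proof**—Apply Proposition 3.1 with $W=\mathcal L(\mathrm P)$. ∎

Uniqueness of the measure requires neither Definition 2.3 nor Theorem 4.1.

**Theorem 5.2 (infinite-dimensional case)**

*Let $\mathrm P_\mu=\mathrm P_\nu$, where $\mu$ is $\infty$-stable and $\nu$ is essential or stable. Then $\mu=\nu$.*

**Proof**—Theorem 4.2 with $k=\operatorname{rank}(\nu)$ gives $\mathcal L(\mu)\subseteq\mathcal L(\nu)$, with equality if $\nu$ is stable. If $\nu$ is essential, equality follows from $\operatorname{rank}(\nu)\le\operatorname{rank}(\mu)$.

Proposition 3.1 now applies to $W=\mathcal L(\mu)$ for every $k$, so all moments of $\mu$ and $\nu$ agree. By the Stone–Weierstrass theorem, an algebra of continuous real functions on a compact metric space is uniformly dense if it contains the constants and separates points. The polynomials on $Q$ are such an algebra. Thus $\mu$ and $\nu$ give the same integral to every continuous function, and $\mu=\nu$. ∎

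Taking for $\mu$ an essential measure producing $\mathrm P$ gives part (iv). This completes the proof of Theorem 2.4.

**Remark 5.3**

Property (S) can serve as the definition of stability in infinite rank. With this definition, Theorem 5.2 holds for stable $\nu$ with no restriction on either rank.

Indeed, by (4.2) every form vanishing on $\mathcal L(\nu)$ vanishes on $\mathcal L(\mu)$, so $W=\mathcal L(\mu)+\mathcal L(\nu)$ is stable. The first claim of Proposition 3.1 does not use finite dimension. Hence the second moments agree, and the same forms vanish on $\mathcal L(\mu)$ and $\mathcal L(\nu)$. Therefore $W$ inherits $\infty$-stability from $\mathcal L(\mu)$, and all moments agree.

## 6. Examples

The examples are not needed for the proof. They show the scope of the statements.

**Example 6.1 (Theorem 4.1 needs monomials $c_b$ of higher degree)**

Let $X_1,X_2$ be ternary and $X_3,X_4$ binary. Let $\mu$ give equal weights to three points indexed by $s=1,2,3$. At the point $s$, put

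$$\beta_{1s}=\beta_{2s}=1,\qquad \beta_{31}=\beta_{41}=(s-1)/2.$$

For $j=3,4$, take $r_a=\beta_{1a}$ and $c_b=\beta_{2b}$. The matrix in Definition 2.3 is one third of the identity. For $j=1$, take $r_a=\beta_{2a}$ and $(c_1,c_2,c_3)=(1,\beta_{31},\beta_{31}\beta_{41})$. The matrix is one third of the Vandermonde matrix with nodes $0,\frac12,1$. The case $j=2$ is symmetric. Any of these matrices forces every measure producing $\mathrm P_\mu$ to have rank at least 3. So $\mathrm P_\mu$ is stable of rank 3, and Theorem 4.1 applies.

However, the coordinates of $X_3$ and $X_4$ span only a two-dimensional space of functionals on $\mathcal L(\mu)$. Thus $\mu$ is not 2-stable, and Theorem 4.2 does not apply. Moreover, after $X_1$ is deleted, the other variables cannot be split into two groups of full rank. So the blockwise version of the Anderson–Rubin condition [2] fails too.

**Example 6.2 (the bounds in (ii) and (iii) are sharp for every $k\ge2$)**

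Take $k+1$ binary variables and write $x_j=\beta_{j1}$. Under $\mu$, let $x_1=\dots=x_{k+1}=t$, with $t$ uniform on $[0,1]$. This measure has rank 2 and is $k$-stable. Given $j$, choose distinct $i,i'\ne j$, and take $(r_1,r_2)=(\beta_{i1},\beta_{i2})$ and $(c_1,c_2)=(1,x_{i'})$. The resulting matrix

$$\begin{pmatrix}1/2&1/3\\ 1/2&1/6\end{pmatrix}$$

is nonsingular, so $\mathrm P=\mathrm P_\mu$ is stable of rank 2.

To define $\nu$, draw $X_1,\dots,X_k$ according to $\mathrm P$. For $j\le k$ let $x_j$ be the indicator of $X_j=1$, and set

$$x_{k+1}=\frac{1+x_1+\dots+x_k}{k+2}. \tag{6.1}$$

By Laplace's rule of succession, the right-hand side is $\mathrm P(X_{k+1}=1\mid X_1,\dots,X_k)$. Hence $\mathrm P_\nu=\mathrm P$.

All $2^k$ patterns have positive probability, so $\operatorname{rank}(\nu)=k+1$. Relation (6.1) can be solved for any $x_j$, so $\nu$ is stable. The relation fails on $\operatorname{supp}\mu$ except at $t=\frac12$, so $\mathcal L(\mu)\not\subseteq\mathcal L(\nu)$. Thus the rank bound in (ii) and in Theorem 4.2 cannot be raised to $k+1$. For $k=2$, an example of this kind is given in ([6], Example 6.6).

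Finally, give $t$ the density $1+\varepsilon q(t)$, where $q$ is the Legendre polynomial of degree $k+2$ on $[0,1]$ and $\varepsilon>0$ is small. This preserves the moments of $t$ up to order $k+1$, and hence preserves $\mathrm P$. The new measure is essential, but its moment of $t$ of order $k+2$ is different. So the order in (iii) cannot be raised either.

## 7. Discussion

The proof in [6] first constructs an infinite moment matrix and identifies its column space, using a change of variables and the covariance matrix (Thms. 3.1 and 3.2 there). It then carries out three separate completion arguments. The longest, for part (ii), needs two further propositions on the placement of nonsingular minors (Props. 4.15 and 4.16), several interlocking selections of rows and columns, and a matching of two bases.

Here the description of the column space is replaced by the fact that a square with zero integral vanishes. The three completions become one induction, applied to $\mathcal L(\mu)+\mathcal L(\nu)$, to $\mathcal L(\nu)$ and to $\mathcal L(\mathrm P)$. The search for minors in part (ii) is replaced by the identity (4.2) and the choice of one basis.

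Two elements of the earlier proof remain. The system (4.1) has the transpose of the matrix used in the classical completion step, which is to be expected, since the hypothesis of (i) is that this matrix is nonsingular. The use of the constant function to save one variable in (4.3) is the counterpart of Proposition 4.15 of [6]. Outside Theorem 4.1, the proof uses no matrices.

The argument also gives information about unstable models. If the supporting subspace of a stable distribution is $k$-stable, then by Theorem 4.2 it lies in the supporting subspace of *every* mixing measure of rank at most $k$ producing that distribution. Up to that rank, an exact LLS model with too many dimensions always contains the essential subspace.
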